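\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact Worst-Case Explained Variance of\\ Sparse PCA via Rotation and Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SPCArt computes $r$ sparse loadings by alternately rotating and truncating the loadings of principal component analysis (PCA). Hu, Pan, Wang and Wu proved that if truncation turns each loading by an angle $\theta$, then at least a fraction $\cos^2\theta-\sqrt{r-1}\sin2\theta$ of the PCA variance is explained. We replace this estimate by the exact worst case. Our main bound depends only on $\theta$ and on the distribution of the leading eigenvalues. It is always positive and does not deteriorate with $r$ when that distribution is fixed. It is optimal for every distribution, every angle and each of the four truncation types. For three of the types it is approached by runs from the standard initialization. The proof of optimality builds fixed points with prescribed spectra from exterior powers and Hadamard matrices. We also find, for every $r$ and $\theta$, the best constant that is valid for all spectra; it differs between soft and hard truncation. Finally, we show that truncating a fraction $\lambda$ of the energy can lose almost all of the variance once $r\geq\lceil1/\lambda\rceil+1$.
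\end{abstract}

\section{Introduction}
High-dimensional data are easier to interpret when they are summarized by directions that involve few variables. Such directions describe the data less accurately than dense ones. A basic task is therefore to bound the loss in terms of a quantity that the user controls.

\subsection{PCA and Sparse PCA}
Let the columns of $V$ be the $r$ leading PCA loadings of a centered data matrix $A$. Sparse PCA looks for a matrix $X$ with sparse unit columns whose explained variance $EV(X)=\tr(X^TA^TAX)$ is close to $EV(V)$. The SPCArt method of Hu, Pan, Wang and Wu \cite{hu} rotates $V$ to another orthonormal basis $Z$ of the same subspace, truncates the small entries of $Z$ to get $X$, and updates the rotation. Its parameter controls the angle $\theta_i$ between $Z_i$ and $X_i$.

\subsection{The Explained Variance of SPCArt}
The main guarantee for SPCArt is Theorem 13 of \cite{hu}. Suppose that the algorithm has converged, that all $\theta_i$ equal $\theta$, and that the rows of $Z^TX$ have length at most one. Then
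\begin{equation}\label{eq:old}
EV(X)\geq\bigl(\cos^2\theta-\sqrt{r-1}\,\sin2\theta\bigr)\,EV(V).
\end{equation}
This result leaves three points unsettled.

\begin{itemize}
\item Dependence on $r$. The bound is void when $\sin^2\theta\geq1/(4r-3)$. This includes all the settings in which \cite{hu} tests its bounds, namely $\sin^2\theta\approx0.15$ and $r=3,14,70$.
\item Optimality. The proof uses angles only. A fixed point has much more structure: $X$ is an entrywise function of $Z$, and $Z^TX$ is symmetric. It was not known how much this structure is worth.
\item The rule of thumb. By neglecting the second term of \eqref{eq:old}, it is inferred in \cite{hu} that truncating a fraction $\lambda$ of the energy guarantees about $(1-\lambda)EV(V)$. This agrees with the experiments there, but does not follow from \eqref{eq:old}.
\end{itemize}

\subsection{Our Results}
Let $\mu_1,\dots,\mu_r$ be the leading eigenvalues of $A^TA$, let $\bar\mu$ be their mean, and let $h(t)$ be the harmonic mean of the numbers $\mu_i+t$. The factor that replaces the one in \eqref{eq:old} is
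\begin{equation}\label{eq:Phi}
\Phi(\mu,\theta)=\frac1{\bar\mu}\,\max_{t\geq0}\bigl\{h(t)\cos^2\theta-t\bigr\}.
\end{equation}

There are four contributions. (1) We prove $EV(X)\geq\Phi\cdot EV(V)$ at every iteration, assuming only that the angles are at most $\theta$. We then show that no larger function of $\theta$ and of the eigenvalue distribution is valid, even at fixed points (Theorems~\ref{th:spec}, \ref{th:real} and \ref{th:sharp}). The inequality is elementary, and most of the work lies in its optimality. (2) For every $r$, $\theta$ and truncation type, we find the best factor that is independent of the spectrum (Theorem~\ref{th:rank}). (3) For hard truncation, we find the exact worst case of the variance explained by the span of $X$ (Theorem~\ref{th:cpev}). (4) We refute the rule of thumb as a guarantee, by an explicit run of the algorithm (Theorem~\ref{th:run}).

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} describes the algorithm and states the results. Section~\ref{sec:compare} compares them with \eqref{eq:old}, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

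\section{Related Work}\label{sec:related}
The relevant literature falls into four groups.

\emph{1. Rotation and thresholding.} SPCArt combines loading rotation \cite{jolliffe} with simple thresholding \cite{cadima}. Chen and Rohe \cite{chen} later developed another rotation-based method. Xu, Yang and Zhang \cite{xu} used the hard truncations of \cite{hu} in a deflation scheme and bounded the loss of orthogonality.

\emph{2. Convergence and recovery.} Alternating between thresholding and a polar decomposition also occurs in dictionary learning, where local recovery results hold under generative models \cite{ravishankar,liang}. Solari \cite{solari} studies convergence and support identification for related block power iterations.

\emph{3. Explained variance.} The subspace criterion used below is due to Shen and Huang \cite{shen}. Chavent and Chavent \cite{chavent} compare several definitions for nonorthogonal loadings. Magdon-Ismail and Boutsidis \cite{magdon} bound the tradeoff between sparsity and reconstruction error for a different class of algorithms.

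\emph{4. Tools.} Bounding a spectrum by its first two moments is classical \cite{wolkowicz}. So is bounding the loss in Ritz values by squared sines of angles \cite{argentati}, and the inequality in Theorem~\ref{th:cpev} is a simple estimate of that kind. Our constructions borrow the Hodge decomposition on a simplex \cite{eckmann}, the use of group orbits to produce tight frames \cite{vale}, and Paley's Hadamard matrices \cite{paley}.

The closest results remain Theorems 12 and 13 of \cite{hu}. We know of no later improvement of \eqref{eq:old} and of no earlier matching examples.

\section{SPCArt and Its Worst Case}\label{sec:main}
We recall the algorithm and its truncation types from \cite{hu}, and then analyze its performance. Table~\ref{tab:notation} collects the notation. Throughout, $r\geq2$ and $0<\theta<\pi/2$.

\begin{table}[h]
\caption{Notation.}\label{tab:notation}
\begin{center}\small
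\begin{tabular}{|c||p{10.3cm}|}\hline
symbol & meaning\\\hline\hline
$A\in\mathbb R^{n\times p}$ & centered data matrix\\\hline
$\mu_1\geq\dots\geq\mu_r>0$ & leading eigenvalues of $A^TA$, with mean $\bar\mu$\\\hline
$V\in\mathbb R^{p\times r}$ & corresponding orthonormal eigenvectors; $V_i$ is the $i$th column\\\hline
$Polar(B)$ & $WQ^T$, where $B=WDQ^T$ is an SVD\\\hline
$P_X$ & orthogonal projector onto the column space of $X$\\\hline
$c,\ s,\ x_+$ & $\cos\theta$, $\sin\theta$, $\max\{x,0\}$\\\hline
$[B;B']$ & $B$ stacked on top of $B'$\\\hline
$B^{[M]}$ & $M$ stacked copies of $B/\sqrt M$; this preserves inner products of columns\\\hline
\end{tabular}
\end{center}
\end{table}

\subsection{The Algorithm}
SPCArt starts from $R=I$ and repeats the steps
\begin{equation}\label{eq:alg}
Z=VR^T,\qquad X_i=\frac{T_\lambda(Z_i)}{\|T_\lambda(Z_i)\|_2}\quad(1\leq i\leq r),\qquad R=Polar(X^TV).
\end{equation}
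We assume that no column is truncated to zero. The pair $(Z,X)$ is a \emph{fixed point} if the three equations hold at once.

\subsection{Truncation Types}
There are four choices of $T_\lambda$. \textbf{T-$\ell_0$} zeroes the entries of modulus at most $\lambda$. \textbf{T-sp} zeroes the $\lambda$ entries of smallest modulus. \textbf{T-en} zeroes as many of the smallest entries as it can while their sum of squares stays at most $\lambda<1$. These three leave the other entries unchanged, and we call them \emph{hard}. The \emph{soft} type \textbf{T-$\ell_1$} maps each entry $z$ to $\mathrm{sign}(z)(|z|-\lambda)_+$.

\subsection{Performance Analysis}
We answer four questions.

(1) How much variance is guaranteed when the spectrum is known?

(2) How much is guaranteed when only $r$ is known?

(3) How much is guaranteed for the span of $X$?

(4) Can T-en, started from $R=I$, lose nearly everything?

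\begin{definition}
The \textbf{deviation angle} $\theta_i$ is the angle between $Z_i$ and $X_i$. The \textbf{explained variance} is $EV(X)=\tr(X^TA^TAX)$, so that $EV(V)=r\bar\mu$. The \textbf{cumulative percentage of explained variance} is $CPEV(X)=\tr(P_XA^TA)/\tr(A^TA)$.
\end{definition}

For a hard type, $\sin^2\theta_i$ is the energy removed from $Z_i$. Thus $\sin^2\theta_i\leq\lambda$ for T-en, and $\sin^2\theta_i\leq\lambda/p$ for T-sp.

\subsubsection{Explained Variance for a Given Spectrum}

\begin{theorem}\label{th:spec}
Let $Z=VR^T$ with $R$ orthogonal, and let $X$ have unit columns with $\frac1r\sum_i\cos\theta_i\geq\cos\theta$. Then
\[
EV(X)\geq\Phi(\mu,\theta)\,EV(V).
\]
Moreover,
\begin{equation}\label{eq:primal}
\Phi(\mu,\theta)=\min\Bigl\{\frac{\sum_i\mu_iy_i^2}{\sum_i\mu_i}\;:\;y_i>0,\ \sum_iy_i=rc,\ \sum_iy_i^2\leq r\Bigr\}.
\end{equation}
\end{theorem}

The theorem needs neither convergence, nor equal angles, nor a condition on the rows of $Z^TX$. The eigenvalues are available after the PCA step, so $\Phi$ can be computed before $\lambda$ is chosen. It has the following closed-form estimates.

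\begin{corollary}\label{co:closed}
Let $\nu=\bigl(\frac1r\sum_i(\mu_i-\bar\mu)^2\bigr)^{1/2}/\bar\mu$. Then
\[
\Phi\geq\frac{4\mu_1\mu_r}{(\mu_1+\mu_r)^2}\,c^2,\qquad
\Phi\geq(c-\nu s)_+^2\geq(c-\sqrt{r-1}\,s)_+^2>c^2-\sqrt{r-1}\sin2\theta .
\]
Also $\Phi\leq c^2$, with equality only if $\mu_1=\mu_r$.
\end{corollary}

Hence the factor $\sqrt{r-1}$ in \eqref{eq:old} is only the largest possible dispersion $\nu$ of the eigenvalues.

Theorem~\ref{th:spec} ignores how $X$ was obtained, so one might expect fixed points to do better. At a fixed point with equal angles, the eigenvalues of $Z^TX$ are nonnegative, with mean $\cos\theta$ and mean square at most one. The next theorem shows that, up to approximation and repetition, they obey no other constraint.

\begin{theorem}\label{th:real}
Let $g_1,\dots,g_r$ be positive rationals with mean $\bar g$ and $\sum_ig_i^2\leq\sum_ig_i$. For some $N$ there are matrices $Z,X$ with $Nr$ columns such that:
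\begin{enumerate}
\item[(a)] $Z^TZ=I$, and for each of the four types there is a $\lambda$ for which $X$ is the normalized truncation of $Z$;
\item[(b)] $Z^TX$ is symmetric, has constant diagonal $\sqrt{\bar g}$, and has the eigenvalues $g_i/\sqrt{\bar g}$, each repeated $N$ times.
\end{enumerate}
\end{theorem}

Repeating every $\mu_i$ the same number of times does not change $\Phi$. This leads to our main optimality result.

\begin{theorem}\label{th:sharp}
Fix $\mu$, $\theta$, $\varepsilon>0$ and a truncation type. There are $N$, $\lambda$ and a data matrix with PCA loadings $V$ such that:
\begin{enumerate}
\item[(a)] the nonzero eigenvalues of $A^TA$ are the $\mu_i$, each repeated $N$ times;
\item[(b)] SPCArt with $Nr$ loadings has a fixed point whose deviation angles are equal and at most $\theta$, and for which $EV(X)\leq(\Phi(\mu,\theta)+\varepsilon)\,EV(V)$;
\item[(c)] if the type is T-$\ell_0$, T-$\ell_1$ or T-sp, the run from $R=I$ reaches this fixed point at its second iteration.
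\end{enumerate}
\end{theorem}

Part (c) does not rely on ties between eigenvalues. The run depends only on $V$ and $\lambda$. An arbitrarily small perturbation of the eigenvalues makes $V$ unique up to column signs, and these do not affect $EV(X)$.

\subsubsection{Explained Variance for a Given Number of Loadings}
When $r$ is fixed, the truncation type does matter. Put $e_r=(\sqrt r-1)/(\sqrt r+1)$ and
\[
\psi_r(s)=\begin{cases}
1-\sqrt{r-1}\,s, & rs^2\leq e_r,\\[2pt]
\frac12\bigl(1+\frac1{\sqrt r}\bigr)(1-rs^2)_+, & rs^2>e_r.
\end{cases}
\]

\begin{theorem}\label{th:rank}
Let
\[
\kappa=\begin{cases}
(\cos\theta-\sqrt{r-1}\sin\theta)_+ & \text{for T-$\ell_1$},\\
\psi_r(\sin\theta)/\cos\theta & \text{for T-$\ell_0$, T-sp and T-en}.
\end{cases}
\]
Every iterate with $\max_i\theta_i\leq\theta$ satisfies $EV(X)\geq\kappa^2EV(V)$. For every $r$, $\theta$ and type, $\kappa^2$ is the infimum of $EV(X)/EV(V)$ over all data, parameters and fixed points with $r$ loadings whose deviation angles are equal and at most $\theta$.
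\end{theorem}

The fixed points constructed for Theorems~\ref{th:sharp} and \ref{th:rank} satisfy the hypotheses of \eqref{eq:old}, since $Z^TX$ is symmetric and its columns have length at most one. So $\kappa^2$ is the optimal form of that bound. For every type it is positive exactly when $r\sin^2\theta<1$.

\subsubsection{Variance Explained by the Subspace}
The experiments of \cite{hu} mainly report CPEV, for which no bound is stated there.

\begin{theorem}\label{th:cpev}
If $\sum_i\sin^2\theta_i\leq r\sin^2\theta$, then
\[
\frac{CPEV(X)}{CPEV(V)}\geq\frac{\sum_{i=1}^r\mu_i\min\{1,(i-r\sin^2\theta)_+\}}{\sum_{i=1}^r\mu_i}.
\]
For every $\mu$, $\theta$ and hard type, the right side is the infimum over fixed points with $r$ loadings, leading eigenvalues $\mu$, and all deviation angles equal to $\theta$.
\end{theorem}

In the worst case, removing a fraction $\lambda$ of the energy thus costs the $\lambda r$ largest eigenvalues.

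\subsubsection{Truncation by Energy from the Standard Start}
The first iterate of T-en has $Z=V$, so it explains at least $\sum_i\mu_i\cos^2\theta_i\geq(1-\lambda)EV(V)$. Later iterates can lose this property completely.

\begin{theorem}\label{th:run}
Let $0<\lambda<1$, $r\geq\lceil1/\lambda\rceil+1$ and $\varepsilon>0$. There are data with $r$ distinct nonzero eigenvalues on which the loadings of T-en, started from $R=I$, become constant after finitely many iterations and then satisfy
\[
EV(X)\leq\varepsilon\,EV(V),\qquad CPEV(X)\leq\varepsilon\,CPEV(V).
\]
If $r\geq\lceil2/\lambda\rceil+1$, the final $X$ can also be made exactly orthonormal.
\end{theorem}

By Theorem~\ref{th:rank}, this is impossible for $r\leq\lceil1/\lambda\rceil-1$. The threshold is therefore located to within one loading.

\section{Relation to the Earlier Bound}\label{sec:compare}
Table~\ref{tab:compare} evaluates the bounds at $\sin^2\theta=0.05$, where the rule of thumb predicts $0.95$. With six loadings, \eqref{eq:old} is void, and the true worst case of T-en is $5/19$. With 21 loadings, a run can lose almost everything. On the other hand, if $\mu_1\leq4\mu_r$, then Corollary~\ref{co:closed} guarantees $0.608$ for any number of loadings.

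\begin{table}[h]
\caption{Guaranteed fraction of $EV(V)$ at $\sin^2\theta=0.05$, rounded.}\label{tab:compare}
\begin{center}\small
\begin{tabular}{|l||c|c|c|c|}\hline
 & $r=2$ & $r=3$ & $r=6$ & $r=14$\\\hline\hline
bound \eqref{eq:old} & 0.514 & 0.334 & void & void\\\hline
exact value, soft type & 0.564 & 0.434 & 0.225 & 0.028\\\hline
exact value, hard types & 0.635 & 0.492 & 0.263 & 0.038\\\hline
\end{tabular}
\end{center}
\end{table}

For fixed $r$, the infimum of $\Phi$ over all spectra is the soft value, by Theorem~\ref{th:spec}, Corollary~\ref{co:closed} and Theorem~\ref{th:rank}. The gap between the last two rows thus shows that Theorem~\ref{th:sharp} cannot always hold with $N=1$.

\section{Conclusion}\label{sec:conclusion}
The variance that SPCArt can lose is governed by the deviation angle and by the spread of the leading eigenvalues. The factor $\Phi$ is the exact guarantee for a given eigenvalue distribution, and $\kappa^2$ is the exact guarantee for a given number of loadings. These are worst-case statements. Our examples may have very large dimension, and they do not contradict the good behavior observed on real data in \cite{hu}.

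Two questions remain open. (1) What is the exact worst case of $EV$ when the spectrum is prescribed and no repetition is allowed? (2) Does Theorem~\ref{th:sharp}(c) also hold for T-en?

\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}
As in \cite{hu}, we start from $A^TA\succeq V\diag(\mu)V^T$, which gives
\begin{equation}\label{eq:start}
EV(X)\geq\sum_i\mu_i\|X^TV_i\|_2^2,\qquad \tr(P_XA^TA)\geq\sum_i\mu_i\|P_XV_i\|_2^2 .
\end{equation}
Both are equalities when $A$ has rank $r$.

\subsection{A Given Spectrum}
\begin{proof}[Proof of Theorem~\ref{th:spec}]
Suppose that $\sum_iy_i\geq rc$ and $\sum_iy_i^2\leq r$. For $t\geq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_i\mu_iy_i^2\geq\sum_i(\mu_i+t)y_i^2-rt\geq\frac{(rc)^2}{\sum_i(\mu_i+t)^{-1}}-rt=r\bigl(c^2h(t)-t\bigr).
\end{equation}
The numbers $y_i=\|X^TV_i\|_2$ satisfy both assumptions. Indeed, $\sum_iy_i^2=\|V^TX\|_F^2\leq r$, and
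\[
rc\leq\tr(X^TZ)=\tr(X^TVR^T)=\sum_iR_i^TX^TV_i\leq\sum_iy_i .
\]
With \eqref{eq:start}, this proves the bound.

For \eqref{eq:primal}, let $y_i(t)=c\,h(t)/(\mu_i+t)$. These numbers are positive, sum to $rc$, and give equality in the second inequality of \eqref{eq:cs}. If $\sum_iy_i(0)^2\leq r$, take $t=0$. Otherwise, since $\sum_iy_i(t)^2\to rc^2<r$ as $t\to\infty$, some $t>0$ has $\sum_iy_i(t)^2=r$. In both cases $y(t)$ is feasible and \eqref{eq:cs} is an equality throughout. So both extrema are attained, and they agree.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:closed}]
The first estimate follows from $t=0$ and the Kantorovich inequality $h(0)/\bar\mu\geq4\mu_1\mu_r/(\mu_1+\mu_r)^2$ \cite{horn}. A feasible $y$ in \eqref{eq:primal} has mean $c$ and standard deviation at most $s$. Hence $\frac1r\sum_i\mu_iy_i\geq\bar\mu(c-\nu s)$ by Cauchy--Schwarz, and Jensen's inequality gives $\Phi\geq(c-\nu s)_+^2$. Next, $\nu^2=r\sum_i\mu_i^2/(\sum_i\mu_i)^2-1\leq r-1$. The factor in \eqref{eq:old} equals $(c-\sqrt{r-1}\,s)^2-(r-1)s^2$ and is negative when $c\leq\sqrt{r-1}\,s$, which gives the strict inequality. Finally, $c^2h(t)-t\leq c^2\bar\mu-s^2t$, because $h(t)\leq\bar\mu+t$, with equality only if all $\mu_i$ are equal.
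\end{proof}

\subsection{A Given Number of Loadings}
\begin{proof}[Proof of the inequality in Theorem~\ref{th:rank}]
The soft case follows from Theorem~\ref{th:spec} and Corollary~\ref{co:closed}. For a hard type, let $Y$ be the truncation of $Z$ before normalization. Put $G=Z^TY$ and $D=\diag(\cos\theta_i)$, so that $Z^TX=GD^{-1}$. By \eqref{eq:start}, it suffices to show that the least singular value of $Z^TX$ is at least $\kappa$; this reduction is Theorem 12 of \cite{hu}. So we must show $\|Gv\|_2\geq\kappa\|Dv\|_2$ for every unit vector $v$.

Define $\sigma\in[0,s]$ by $\sigma^2=\sum_iv_i^2\sin^2\theta_i$. Then $\|Dv\|_2^2=1-\sigma^2$. Let $z$ be a row of $Z$, let $b$ be the same row of $Z-Y$, and put
\[
w=z\cdot v,\qquad \beta=b\cdot v,\qquad q=\sum_iv_i^2b_i^2 .
\]
We claim that, for $0<\alpha\leq\alpha_*:=\frac12(1-r^{-1/2})$,
\begin{equation}\label{eq:row}
w\beta\leq\alpha w^2+\frac{r-1}{4\alpha}\,q .
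\end{equation}
If some entry of the row is kept, then $b$ has at most $r-1$ nonzero entries, so $\beta^2\leq(r-1)q$. The claim then follows from $w\beta\leq\alpha w^2+\beta^2/(4\alpha)$. If no entry is kept, then $w=\beta$ and $w\beta\leq\alpha w^2+(1-\alpha)rq$. The claim then follows from $4\alpha(1-\alpha)\leq4\alpha_*(1-\alpha_*)=(r-1)/r$.

Over all rows, $w^2$ sums to $1$, $q$ sums to $\sigma^2$, and $w\beta$ sums to $1-v^TGv$. Therefore
\[
\|Gv\|_2\geq v^TGv\geq1-\alpha-\frac{(r-1)\sigma^2}{4\alpha}.
\]
The condition $r\sigma^2\leq e_r$ is equivalent to $\sqrt{r-1}\,\sigma/2\leq\alpha_*$. When it holds, take $\alpha=\sqrt{r-1}\,\sigma/2$, or let $\alpha\to0$ if $\sigma=0$. Otherwise take $\alpha=\alpha_*$, for which the right side is $(1-\alpha_*)(1-r\sigma^2)$. In both cases $\|Gv\|_2\geq\psi_r(\sigma)$.

It remains to check that the continuous function $\psi_r(\sigma)/\sqrt{1-\sigma^2}$ is nonincreasing. On the first branch its derivative has the sign of $\sigma-\sqrt{r-1}<0$. On the second, until it vanishes, it is a multiple of $\sqrt{1-r\sigma^2}\cdot\sqrt{(1-r\sigma^2)/(1-\sigma^2)}$, and both factors decrease.
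\end{proof}

\subsection{The Subspace}
\begin{proof}[Proof of the inequality in Theorem~\ref{th:cpev}]
The numbers $f_i=1-\|P_XV_i\|_2^2$ lie in $[0,1]$, and
\[
\sum_if_i=\|(I-P_X)Z\|_F^2\leq\sum_i\sin^2\theta_i\leq rs^2 .
\]
Under these constraints, $\sum_i\mu_if_i$ is largest when $f_1,f_2,\dots$ are raised to one in that order. This gives $1-f_i=\min\{1,(i-rs^2)_+\}$. Now apply \eqref{eq:start}.
\end{proof}

\section{Extremal Fixed Points with $r$ Loadings}\label{app:finite}
Any $V$ with orthonormal columns is the matrix of PCA loadings of the centered data
\begin{equation}\label{eq:data}
A=2^{-1/2}\bigl[\diag(\mu)^{1/2}V^T;\ -\diag(\mu)^{1/2}V^T\bigr].
\end{equation}
All our examples use these data.

\begin{lemma}\label{le:data}
Let $Z^TZ=I$, and let $X$ be the normalized truncation of $Z$. Suppose that $Z^TX$ is symmetric positive definite. For any orthogonal $R$, the pair $(Z,X)$ is a fixed point for the data \eqref{eq:data} with $V=ZR$. If $Z^TX=R\diag(d)R^T$, then $EV(X)=\sum_i\mu_id_i^2$.
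\end{lemma}
\begin{proof}
The identity $X^TV=(X^TZ)R$ is the polar decomposition of an invertible matrix, so $Polar(X^TV)=R$. Under the last assumption, $X^TV_i=d_iR_i$.
\end{proof}

Let $u=\one/\sqrt r$ and $\Pi_r=I-uu^T$. Let $E_r$ have one row for each pair $i<j$, with entries $1/\sqrt r$ in column $i$, $-1/\sqrt r$ in column $j$, and zero elsewhere. Then $E_r^TE_r=\Pi_r$.

\begin{proof}[Proof of optimality in Theorem~\ref{th:rank}]
We may assume $rs^2<1$. The other case follows by letting the common angle increase to $\arcsin(r^{-1/2})$, where $\kappa$ tends to zero. We construct $Z$ so that $Z^TX$ is symmetric positive definite, has constant diagonal $c$, and has the eigenvalue $\kappa$. Lemma~\ref{le:data} with $d_1=\kappa$ and $\mu_2/\mu_1\to0$ then finishes the proof.

\emph{Soft type.} Put $d_1=c-\sqrt{r-1}\,s>0$, $d_2=c+s/\sqrt{r-1}$ and $C=d_1uu^T+d_2\Pi_r$. The diagonal entries of $C$ equal $c$, and those of $C^2$ equal $1$. Let
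\[
X=\Bigl[d_1I^{[M]};\ \sqrt{d_2^2-d_1^2}\,E_r\Bigr],\qquad Z=XC^{-1}.
\]
Then $X^TX=C^2$, $Z^TZ=I$ and $Z^TX=C$. The nonzero entries of the two blocks of $X$ have moduli $\xi_1=d_1/\sqrt M$ and $\xi_2=\sqrt{(d_2^2-d_1^2)/r}$.

We have $C^{-1}=I/d_2+\delta\one\one^T$ with $\delta=(1/d_1-1/d_2)/r>0$. So the first block of $Z$ equals $\xi_1(1/d_2+\delta)$ on the support of $X$ and $\xi_1\delta$ elsewhere. Its second block is that of $X$ divided by $d_2$. Put
\[
\beta=\frac{\delta\xi_1}{\xi_2-\xi_1},\qquad\lambda=\beta\xi_2=(\beta+\delta)\xi_1 .
\]
For large $M$ we have $0<\beta<1/d_2$ and $\lambda<1$. Soft thresholding at $\lambda$ then maps $Z$ to $(1/d_2-\beta)X$, as required.

\emph{Hard types.} Put $f=\min\{rs^2,e_r\}$, and define $m\in[0,1)$ by $1-m=(1-rs^2)/(1-f)$. Equivalently, $m+f(1-m)=rs^2$. Let
\[
b=\sqrt{\frac{f(1-m)}{r(r-1)}},\qquad a=\sqrt{1-m}-(r-1)b,\qquad B=(a-b)I+b\one\one^T .
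\]
Since $f\leq e_r<(r-1)/r$, we have $0<a-b<1$. With $\xi=\sqrt{1-(a-b)^2}$, set
\[
Z=\bigl[B^{[M]};\ (\sqrt m\,u^T)^{[M']};\ \xi E_r\bigr],\qquad Y=\bigl[aI^{[M]};\ 0;\ \xi E_r\bigr].
\]
The matrix $B$ has eigenvalue $\sqrt{1-m}$ on $u$ and $a-b$ on $u^\perp$, so $Z^TZ=I$.

Choose $M$ and then $M'$ large. Every nonzero entry of $Y$ is then larger in modulus than every entry of $Z-Y$. All columns of $Y$ have the same number of nonzero entries, and each column of $Z-Y$ has energy $(r-1)b^2+m/r=s^2$. Hence each hard type maps $Z$ to $Y$ for a suitable $\lambda$; for T-en, take $\lambda=s^2$.

Now $X=Y/c$, and $Z^TY=aB+\xi^2\Pi_r$ is symmetric positive definite with diagonal $c^2$. Its eigenvalue on $u$ is
\[
a\sqrt{1-m}=(1-m)\Bigl(1-\sqrt{(r-1)f/r}\Bigr).
\]
If $f=rs^2$, then $m=0$ and this is $1-\sqrt{r-1}\,s$. If $f=e_r$, the two factors are $(1-rs^2)(\sqrt r+1)/2$ and $1/\sqrt r$. In both cases the eigenvalue is $\psi_r(s)$.
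\end{proof}

\begin{proof}[Proof of optimality in Theorem~\ref{th:cpev}]
Let $g\in(0,1]^r$ have mean $c^2$. Every real symmetric matrix is orthogonally similar to one with constant diagonal, by the Schur--Horn theorem \cite{horn}. So some $G=R\diag(g)R^T$ has constant diagonal $c^2$. For a generic orthogonal $O$, the matrix $OG^{1/2}$ has no zero entry. Let
\[
Z=\bigl[OG^{1/2};\ ((I-G)^{1/2})^{[M]}\bigr].
\]
For large $M$, each hard type with a suitable $\lambda$ removes exactly the second block. Then $Z^TX=G/c$, and Lemma~\ref{le:data} applies. The columns of $X$ span the first $r$ coordinates, so $\|P_XV_i\|_2^2=R_i^TGR_i=g_i$. Finally, let $g_i$ tend to $\min\{1,(i-rs^2)_+\}$, which is possible because these numbers have mean $c^2$.
\end{proof}

\section{Fixed Points with a Prescribed Spectrum}\label{app:real}
Let $Z$ have orthonormal columns, and call $L=\max_{j,i}|Z_{ji}|$ its \emph{level}. Let $Y$ keep the entries of modulus $L$ and zero the others. We call $Z$ \emph{flat} if $L^2$ is rational and $G=Z^TY$ is symmetric positive definite with constant diagonal. Its \emph{law} is the empirical distribution of the eigenvalues of $G$. We write $\delta_g$ for the point mass at $g$.

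For example, $Z=\frac23\one\one^T-I_3$ is flat, with level $2/3$ and law $\frac13\delta_{4/3}+\frac23\delta_{2/3}$. Also, $\delta_g$ is a law for every rational $g\in(0,1]$: take the single column $[\sqrt g;\ (\sqrt{1-g})^{[M]}]$ with $M$ large. The difficulty is to produce arbitrary eigenvalues above one.

\subsection{Two Eigenvalues}
\begin{lemma}\label{le:two}
Let $0<g_-<1<g_+$ be rational, and define $\rho\in(0,1)$ by
\[
\rho\,g_+(g_+-1)=(1-\rho)\,g_-(1-g_-).
\]
Then $\rho\,\delta_{g_+}+(1-\rho)\,\delta_{g_-}$ is the law of a flat matrix.
\end{lemma}
\begin{proof}
Put $\Delta=1/g_--1/g_+$ and $\eta=(1/g_--1)/\Delta\in(0,1)$. Then
\begin{equation}\label{eq:odds}
\frac{\eta}{1-\eta}=\frac{g_+(1-g_-)}{g_-(g_+-1)}=\frac{g_+^2}{g_-^2}\cdot\frac{\rho}{1-\rho},
\end{equation}
so $\eta>\rho$. Choose an integer $q>\Delta\lceil\eta/\rho\rceil$ for which $k=\rho q$ and $l=\eta q$ are integers. Thus $1\leq k<l<q$.

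\emph{The matrix $G$.} We work in $\bigwedge^k\mathbb R^q$, with its standard orthonormal basis indexed by the $k$-subsets of $\{1,\dots,q\}$. Let $d$ be exterior multiplication by $\one$. From $d^2=0$ and $dd^*+d^*d=qI$, the operator $P=dd^*/q$ is an orthogonal projector. Explicitly,
\begin{equation}\label{eq:P}
P(v_1\wedge\dots\wedge v_k)=\frac1q\sum_{j=1}^k(\one^Tv_j)\;v_1\wedge\dots\wedge v_{j-1}\wedge\one\wedge v_{j+1}\wedge\dots\wedge v_k .
\end{equation}
Its diagonal entries all equal $k/q=\rho$, so its rank is $\rho\binom qk$. Hence $G=g_+P+g_-(I-P)$ has constant diagonal and the required eigenvalue distribution.

\emph{One row.} Partition $\{1,\dots,l\}$ into nonempty sets $B_1,\dots,B_k$ of size at most $\lceil\eta/\rho\rceil$, and let $B_0=\{l+1,\dots,q\}$. Put
\[
a=\one_{B_1}\wedge\dots\wedge\one_{B_k},
\]
and let $a^{(j)}$ be the same product with $B_j$ replaced by $B_0$. The vectors $a,a^{(1)},\dots,a^{(k)}$ have entries in $\{0,\pm1\}$. Their supports are pairwise disjoint, since each consists of the transversals of a different family of $k$ blocks. By \eqref{eq:P}, $Pa=\eta a+\frac1q\sum_j|B_j|\,a^{(j)}$. Since $G^{-1}=I/g_--\Delta P$ and $1/g_--\Delta\eta=1$,
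\begin{equation}\label{eq:onerow}
G^{-1}a=a-\frac\Delta q\sum_{j=1}^k|B_j|\,a^{(j)} .
\end{equation}
By the choice of $q$, the vector $G^{-1}a$ agrees with $a$ on the support of $a$, and its other entries have modulus less than one.

\emph{All rows.} The symmetric group $S_q$ acts on $\bigwedge^k\mathbb R^q$ by signed permutation matrices that commute with $P$. Let $W=\one^\perp\subset\mathbb R^q$. The range of $P$ is isomorphic to $\bigwedge^{k-1}W$, and its kernel is $\bigwedge^kW$. The representations $\bigwedge^jW$, $0\leq j\leq q-1$, are irreducible over $\mathbb C$ and pairwise nonisomorphic \cite[Proposition 3.12 and Exercise 4.6]{fulton}. Schur's lemma gives
\[
\sum_{\pi\in S_q}(\pi a)(\pi a)^T=\alpha P+\beta(I-P).
\]
Take traces against $P$ and $I-P$, and use $a^TPa=\eta\|a\|_2^2$. This gives
\[
\alpha\rho\binom qk=q!\,\eta\|a\|_2^2,\qquad\beta(1-\rho)\binom qk=q!\,(1-\eta)\|a\|_2^2 .
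\]
By \eqref{eq:odds}, $\alpha/\beta=g_+^2/g_-^2$. The sum therefore equals $G^2/L^2$, where $L^2=g_+^2/\alpha$ is rational.

Let $Y$ have the rows $L(\pi a)^T$, $\pi\in S_q$, and let $Z=YG^{-1}$. Then $Y^TY=G^2$, so $Z^TZ=I$ and $Z^TY=G$. By \eqref{eq:onerow}, the level of $Z$ is $L$, and $Y$ consists exactly of its entries of modulus $L$.
\end{proof}

\subsection{Mixing}
A direct sum of flat matrices usually has unequal deviation angles. A Hadamard matrix equalizes them without changing which entries are kept.

\begin{lemma}\label{le:mix}
A finite convex combination of laws of flat matrices, with rational weights, is the law of a flat matrix.
\end{lemma}
\begin{proof}
Replacing a flat $Z$ by a block diagonal sum of copies of itself preserves its law and level. Replacing it by $Z^{[M]}$ preserves its law and divides $L^2$ by $M$. Since the squared levels are rational, we may assume that the given matrices have the same number of columns and the same level $L$.

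Let $D$ be a common denominator of the weights. By Dirichlet's theorem there is a prime $\ell\equiv-1\pmod{4D}$. For every prime $\ell\equiv3\pmod4$ there is a Hadamard matrix of order $\ell+1$ \cite{paley}. So for some multiple $m$ of $D$ there is an orthogonal $m\times m$ matrix $H$ with entries $\pm m^{-1/2}$. List the given matrices as $Z^{(1)},\dots,Z^{(m)}$, repeated in proportion to their weights, and put
\[
Z=\diag(Z^{(1)},\dots,Z^{(m)})\,(H\otimes I).
\]
Its $(j,j')$ block is $H_{jj'}Z^{(j)}$. So its level is $L/\sqrt m$, and $Y=\diag(Y^{(1)},\dots,Y^{(m)})(H\otimes I)$. Hence
\[
G=(H\otimes I)^T\diag(G^{(1)},\dots,G^{(m)})\,(H\otimes I).
\]
This matrix has the required eigenvalues. Each of its diagonal blocks equals $\frac1m\sum_jG^{(j)}$, which has constant diagonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}]
Put $w_i=|g_i(1-g_i)|$, $S_+=\sum_{g_i>1}w_i$ and $S_-=\sum_{g_j<1}w_j$. The hypothesis says that $S_+\leq S_-$. If $S_+>0$, then
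\[
\sum_{g_i>1}\ \sum_{g_j<1}\frac{w_j\delta_{g_i}+w_i\delta_{g_j}}{S_-}=\sum_{g_i>1}\delta_{g_i}+\frac{S_+}{S_-}\sum_{g_j<1}\delta_{g_j}.
\]
Each term on the left is a rational multiple of a law from Lemma~\ref{le:two}. The rest of $\sum_i\delta_{g_i}$ (all of it, if $S_+=0$) is a nonnegative rational combination of point masses in $(0,1]$. By Lemma~\ref{le:mix}, some flat $Z$ has law $\frac1r\sum_i\delta_{g_i}$. After taking copies, it has $Nr$ columns.

We have $\|Y_i\|_2^2=G_{ii}=\bar g$, so every column of $Y$ has $K=\bar g/L^2$ nonzero entries. Let $L'<L$ be the largest modulus in $Z-Y$. Take $\lambda=p-K$ for T-sp, $\lambda=1-\bar g$ for T-en, and $\lambda\in(L',L)$ for T-$\ell_0$ and T-$\ell_1$. The hard types map $Z$ to $Y$, and the soft type maps it to $(1-\lambda/L)Y$. In every case $X=Y/\sqrt{\bar g}$ and $Z^TX=G/\sqrt{\bar g}$.
\end{proof}

\subsection{Optimality of $\Phi$}
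\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $y$ attain the minimum in \eqref{eq:primal}, and consider the open convex set
\[
\Omega=\Bigl\{g:\ g_i>0,\ \sum_ig_i^2<\sum_ig_i,\ \sum_ig_i>rc^2\Bigr\}.
\]
It contains the constant vectors with value in $(c^2,1)$. The vector $cy$ satisfies the same convex inequalities weakly, so it lies in the closure of $\Omega$. Its mean is $c^2$. Hence some rational $g\in\Omega$ near $cy$ satisfies
\begin{equation}\label{eq:strict}
\sqrt{\bar g}>c,\qquad\frac{\sum_i\mu_ig_i^2}{\bar g\sum_i\mu_i}<\Phi+\varepsilon .
\end{equation}
Theorem~\ref{th:real} and Lemma~\ref{le:data} now give (a) and (b) for all four types.

To obtain (c) as well, we append rows of small total energy that dictate the first rotation. Let $Z_0$ be the flat matrix just used, with $G_0=R_0D_0R_0^T$, where $D_0$ is diagonal and $R_0$ is orthogonal. Put $\omega=(1+L'/L)/2<1$. Choose $0<\zeta\leq1/10$ so small that $3\zeta<\gamma\sqrt{\bar g}$, where $\gamma=\sqrt{1-25\zeta^2}$. Replacing $Z_0$ by $Z_0^{[M]}$, which changes neither $G_0$ nor $\omega$, we may assume $L\leq\zeta/2$. Let $K=\bar g/L^2$.

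\emph{A rotation with small entries.} Let $O$ be the rotation of the plane by $\pi/6$. For a large $k$, put $\delta=(\sqrt3/2)^k$ and
\[
J=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes O^{\otimes k},\qquad R=R_0\otimes J,\qquad(Z,Y,G)=(Z_0\otimes I,\ Y_0\otimes I,\ G_0\otimes I).
\]
Then $R$ is orthogonal with zero diagonal, and $R^TGR=D_0\otimes I$. The entries of $O$ and $O^2$ have modulus at most $\sqrt3/2$. So the entries of $R$, $R^2$ and $ZR$ have modulus at most $\delta$. We take $k$ so large that
\[
\delta<\min\{1/8,\ \gamma\omega L,\ \zeta/(2\sqrt K)\}.
\]
Let $F=3I+R+R^T$. Then $I\preceq F\preceq5I$, the diagonal of $F$ is $3$, and $FR=I+3R+R^2$.

\emph{The data.} For T-$\ell_0$ and T-$\ell_1$, let $K_0=1$ and $\lambda=\gamma\omega L$. For T-sp, let $K_0=K$ and keep $K$ entries per column. With an integer $M'\geq\delta^{-2}$, put
\[
\hat Z=\Bigl[\gamma Z;\ \zeta F^{[K_0]};\ \zeta\bigl((25I-F^2)^{1/2}\bigr)^{[M']}\Bigr],\qquad V=\hat ZR .
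\]
The columns of $\hat Z$ are orthonormal, and the rows of its third block have length at most $\delta$. In \eqref{eq:data}, assign $\mu_i$ to the columns that correspond to the copies of $g_i$ in $D_0\otimes I$.

\emph{First iteration.} The second block of $V$ is $\zeta(FR)^{[K_0]}$. The copies of its diagonal entries exceed $\zeta/(2\sqrt{K_0})$, and all other entries of $V$ have modulus at most $\delta$. Each of the three types therefore returns $X=[0;\ I^{[K_0]};\ 0]$. Then $X^TV=\zeta FR$, whose polar factor is $R$.

\emph{Second iteration.} The rotated basis is now $\hat Z$. Its truncation is $[\alpha Y;\ \beta I^{[K_0]};\ 0]$, where
\[
(\alpha,\beta)=\begin{cases}
(\gamma,\ 3\zeta)&\text{for T-$\ell_0$},\\
(\gamma(1-\omega),\ 3\zeta-\lambda)&\text{for T-$\ell_1$},\\
(\gamma,\ 0)&\text{for T-sp}.
\end{cases}
\]
The last case uses $3\zeta/\sqrt K<\gamma L$. After normalization,
\[
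C:=\hat Z^TX=\frac{\alpha\gamma\,G+\beta\zeta F}{\sqrt{\alpha^2\bar g+\beta^2}} .
\]
This matrix is symmetric positive definite with constant diagonal. By Lemma~\ref{le:data}, $(\hat Z,X)$ is a fixed point with equal deviation angles.

As $\zeta\to0$, the spectral norm of $C-G/\sqrt{\bar g}$ tends to zero, uniformly in $k$. Since $X^TV=CR$, the common cosine and the ratio $EV(X)/EV(V)$ tend to the left sides in \eqref{eq:strict}. A sufficiently small $\zeta$ thus gives (a), (b) and (c) together.
\end{proof}

\section{A Run of T-en that Loses the Variance}\label{app:run}
\begin{proof}[Proof of Theorem~\ref{th:run}]
Let $m=\lceil1/\lambda\rceil\geq2$, so that $1/m\leq\lambda<2/m$. It suffices to treat $r=m+1$. Further loadings can be taken as coordinate vectors on new coordinates, and the algorithm never changes them.

Fix $\phi_0\in(0,\pi/2)$ and an integer $M>1/\sin^2\phi_0$. We use three disjoint groups of coordinates. The first carries a coordinate vector $y$. The second carries $w=\one_M/\sqrt M$. The third carries the $m$ columns of $Q=E_m$. With $u=\one_m/\sqrt m$, define
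\[
z(\phi)=w\cos\phi+y\sin\phi,\qquad z^\perp(\phi)=y\cos\phi-w\sin\phi,\qquad
Z^\pm(\phi)=\bigl[z(\phi),\ Q\pm z^\perp(\phi)u^T\bigr].
\]
Since $Q^TQ=\Pi_m$, all the $Z^\pm(\phi)$ are orthonormal bases of the same subspace. Take $V=Z^+(\phi_0)$ and distinct eigenvalues in \eqref{eq:data}. We follow one iteration from $Z^\pm(\phi)$, where $\phi_0\leq\phi\leq\pi/2$.

\emph{Truncation.} In column $1+i$, the part along $z^\perp(\phi)$ has energy $1/m$ and entries of modulus less than $1/\sqrt m$. The nonzero entries of $Q_i$ have modulus $1/\sqrt m$. As $1/m\leq\lambda<2/m$, exactly the former part is removed. So $X_{1+i}=\tau Q_i$, with $\tau=(1-1/m)^{-1/2}$.

In the first column, the entry $\sin\phi$ is the largest, so it is kept. Some number $j$ of the $M$ equal entries is removed. We enlarge $M$ so that $M\geq1/\lambda$, which ensures $j\geq1$. If $\cos^2\phi\leq\lambda$, then $j=M$. However ties are broken, $P_VX_1=\gamma z(\phi')$ for some $\gamma>0$, where
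\begin{equation}\label{eq:cot}
\cot\phi'=(1-j/M)\cot\phi,\qquad\phi\leq\phi'\leq\pi/2 .
\end{equation}

\emph{Rotation.} For any choice of the polar factor, the next basis $Z'$ satisfies $P_VX=Z'(X^TP_VX)^{1/2}$. Here $P_VX=[\gamma z(\phi'),\ \tau Q]$, so the square root is $\diag(\gamma,\tau\Pi_m)$. Hence $Z'=[z(\phi'),\ U]$ with $U\Pi_m=Q$. The unit vector $Uu$ lies in the span of $V$ and is orthogonal to $z(\phi')$ and to the columns of $Q$. It therefore equals $\pm z^\perp(\phi')$, and $Z'=Z^\pm(\phi')$.

\emph{The limit.} By \eqref{eq:cot}, each iteration multiplies $\cot\phi$ by at most $1-1/M$. After finitely many iterations $\cos^2\phi\leq\lambda$, and from then on $X=[y,\ \tau Q]$. For this $X$ we have $\|X^TV_1\|_2=\|P_XV_1\|_2=\sin\phi_0$. By equality in \eqref{eq:start}, both ratios in the theorem are at most $\sin^2\phi_0+r\mu_2/\mu_1$. This is below $\varepsilon$ when $\phi_0$ and $\mu_2/\mu_1$ are small.

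\emph{Orthonormal output.} Take instead $m=\lceil2/\lambda\rceil\geq3$ and $Q=\Pi_m$. The largest entry of column $1+i$ is $1-1/m$, and its other entries have total energy less than $2/m\leq\lambda$. So $X_{1+i}$ is the $i$th coordinate vector of the third group, and $P_VX_{1+i}=Q_i$. The same argument applies with $\tau=1$ in the rotation step. The final $X$ consists of distinct coordinate vectors.
\end{proof}

\begin{thebibliography}{99}
\bibitem{hu} Z. Hu, G. Pan, Y. Wang and Z. Wu, ``Sparse principal component analysis via rotation and truncation,'' arXiv:1403.1430, 2014; \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 27, 2016. Theorem numbers refer to the arXiv version.
\bibitem{jolliffe} I. T. Jolliffe, ``Rotation of ill-defined principal components,'' \emph{Applied Statistics}, vol. 38, 1989.
\bibitem{cadima} J. Cadima and I. T. Jolliffe, ``Loadings and correlations in the interpretation of principal components,'' \emph{J. Appl. Stat.}, vol. 22, 1995.
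\bibitem{chen} F. Chen and K. Rohe, ``A new basis for sparse principal component analysis,'' arXiv:2007.00596.
\bibitem{xu} C. Xu, M. Yang and J. Zhang, ``Fast deflation sparse principal component analysis via subspace projections,'' arXiv:1912.01449.
\bibitem{ravishankar} S. Ravishankar, A. Ma and D. Needell, ``Analysis of fast structured dictionary learning,'' arXiv:1805.12529.
\bibitem{liang} G. Liang, G. Zhang, S. Fattahi and R. Y. Zhang, ``Simple alternating minimization provably solves complete dictionary learning,'' arXiv:2210.12816.
\bibitem{solari} O. S. Solari, ``Polar ascent for sparse PCA on the Stiefel manifold: exact models, finite identification and local rates,'' arXiv:2610.25721.
\bibitem{shen} H. Shen and J. Z. Huang, ``Sparse principal component analysis via regularized low rank matrix approximation,'' \emph{J. Multivariate Anal.}, vol. 99, 2008.
\bibitem{chavent} M. Chavent and G. Chavent, ``From explained variance of correlated components to PCA without orthogonality constraints,'' arXiv:2402.04692.
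\bibitem{magdon} M. Magdon-Ismail and C. Boutsidis, ``Optimal sparse linear encoders and sparse PCA,'' \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{wolkowicz} H. Wolkowicz and G. P. H. Styan, ``Bounds for eigenvalues using traces,'' \emph{Linear Algebra Appl.}, vol. 29, 1980.
\bibitem{argentati} M. E. Argentati, A. V. Knyazev, C. C. Paige and I. Panayotov, ``Bounds on changes in Ritz values for a perturbed invariant subspace of a Hermitian matrix,'' arXiv:math/0610498.
\bibitem{eckmann} B. Eckmann, ``Harmonische Funktionen und Randwertaufgaben in einem Komplex,'' \emph{Comment. Math. Helv.}, vol. 17, 1944/45.
\bibitem{vale} R. Vale and S. Waldron, ``Tight frames and their symmetries,'' \emph{Constr. Approx.}, vol. 21, 2005.
\bibitem{paley} R. E. A. C. Paley, ``On orthogonal matrices,'' \emph{J. Math. and Phys.}, vol. 12, 1933.
\bibitem{horn} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.
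\bibitem{fulton} W. Fulton and J. Harris, \emph{Representation Theory: A First Course}. Springer, 1991.
\end{thebibliography}

\end{document}
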